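# SEAL: SEcretly Audited decentralized Learning and the Minimax Value of Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—When agents hold heterogeneous data and a fraction $\delta$ of them is malicious, decentralized learning has an error floor that no amount of training data removes. A popular remedy scores the agents on a small validation set. We determine, up to logarithmic factors, how much any such remedy can achieve for smooth nonconvex objectives. With $M$ validation samples known to all agents and $m$ private validation samples per agent, the dimension-free minimax squared gradient norm is

$$\tilde\Theta\Big(\min\Big\{L\Delta,\ \delta\varsigma^2,\ \sigma\sqrt{L\Delta/M},\ \delta\sigma^2/m\Big\}\Big).$$

Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, $\varsigma^2\le\sigma^2$ the heterogeneity, and $\delta\le 1/3$. A shared validation set therefore lowers the worst-case floor only when it is large enough to train the model by itself. This holds even against one attacker who merely replaces its data. Private validation sets are far more valuable, although nobody knows whose reports to trust. Our algorithm SEAL attains the last term and keeps the linear speedup in training samples.

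**Index Terms**—Decentralized learning, validation data, data poisoning, data heterogeneity, minimax rates.

## I. Introduction

In decentralized learning, agents train on their own data and exchange messages without a server. When their distributions differ, an unusual gradient may come from an attacker or from an honest agent with rare data. This ambiguity forces a squared gradient norm of order $\delta\varsigma^2$, however long training lasts [2]–[4].

Wang, Yuan, Li and Duan [1] attack this difficulty with validation data. In their algorithm ROSS, each agent holds a small sample from the global distribution. It collects *cross-gradients*, which are its neighbors' gradients at its own model, and weights them by Shapley values computed on that sample. Their experiments show robustness to poisoning. Their analysis, however, contains no attacker, and it obtains linear speedup only for $\sigma=\varsigma=O(1/\sqrt{NT})$. It leaves open the premise of the approach: *can a small validation set separate poisoning from heterogeneity, and how small can it be?*

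We answer this question for all algorithms at once. The answer depends on who knows the validation data. If all agents use one set, the malicious agents know it too. If each agent has its own, the data are secret but reports about them can be forged. Our contributions are as follows.

- **Shared validation data.** To reach gradient norm $\varepsilon$ below the floor, a shared set needs $\tilde\Omega(L\Delta\sigma^2/\varepsilon^4)$ samples. With that many, stochastic gradient descent (SGD) needs no other data. The bound covers every weighting rule, with unlimited computation, communication and training data.
- **Private validation data.** SEAL needs only $O(\delta\ln(e/\delta)\sigma^2/\varepsilon^2)$ private samples per agent, against arbitrary malicious messages and with no trusted party.
- **Optimality.** A single lower bound matches both rates up to logarithms. It also shows that combining the two resources is essentially no better than using the better one.

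Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV describes SEAL. Sec. V states and proves the results, and Sec. VI concludes. The lemmas are proved in the appendices.

## II. Related Work

The floor $\delta\varsigma^2$ without validation data is established in [2]–[4]. Zeno [5], FLTrust [6] and Bant [7] score updates on data held by a trusted server, in the spirit of semi-verified learning [8]. These methods come with guarantees for specific rules, and the bound for Bant retains a heterogeneity term. We know of no earlier minimax rate for validation data that are exposed to the attacker or spread among untrusted agents.

Cross-gradients were used in [9] and [1]. SEAL treats coalitions as sleeping experts [10]. Christiano [11] showed that honest users can share feedback in the presence of manipulators, and his work is the closest precedent for our upper bound. Random audits come from label-efficient prediction [12], and our update factor is a variant of Catoni's [13]. Online robust mean estimation [14] also accumulates trust over time, but for identically distributed sources.

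For nonconvex optimization, [15] and [16] give tight lower bounds on the number of gradient queries. We borrow their idea of a chain of coordinates, and the device of rare informative samples from [16]. Foster et al. [17] study fully revealed samples in the convex case. Neither a query bound nor a bound on learning from the validation set alone would imply our result. Our learner is *handed the true distribution*, as one of two fully specified candidates, so we must exclude every point that is stationary for both.

Our construction makes samples useless one at a time, as in lower bounds for adaptive data analysis [18], [19]; see also the Bayesian formulation in [20]. Its multiple scales were suggested by Bourgain's embedding of trees in Hilbert space [21].

## III. Preliminaries

### A. Decentralized Learning with Malicious Agents

There are $N$ agents, of which $B$ are malicious, with $1\le B\le N/3$ and $\delta=B/N$. The unknown honest set $\mathcal H$ has size $H=N-B$. Honest agent $i$ can draw any number of training samples from its distribution $\mathcal D_i$. For a known differentiable loss $F$, let

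$$f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi),\qquad \mathcal F=\frac1H\sum_{i\in\mathcal H}f_i,\qquad \mathcal D=\frac1H\sum_{i\in\mathcal H}\mathcal D_i .$$

Stochastic gradients are unbiased. Communication is synchronous over the complete graph, and a receiver knows who sent each message. A lower bound in this model holds on every graph.

### B. Validation Data and the Adversary

A *shared* validation set $\mathcal Q_0$ of size $M$ is known to everyone. Each honest agent also has a *private* set $\mathcal Q_i$ of size $m$. All validation samples are independent draws from $\mathcal D$. Either size may be zero.

The adversary controls the malicious agents. It knows the algorithm, the honest distributions and $\mathcal Q_0$, and it sees every message as soon as it is sent. It learns about private sets only through messages, and it cannot foresee random draws.

**Definition 1.** An algorithm *has error at most $\varepsilon^2$* if each honest agent outputs $\hat x_i$ with $\mathbb E\|\nabla\mathcal F(\hat x_i)\|^2\le\varepsilon^2$. This must hold in every dimension, against every adversary, and on every instance satisfying Assumptions 1 and 2 below.

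Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

## IV. Our SEAL Algorithm

A *coalition* is a set of $H$ agents. Each coalition proposes the average of its members' cross-gradients, and each agent keeps a weight for every coalition. At random moments an agent *audits*: it spends one private sample and reports the resulting gradients.

An audit by agent $j$ only redistributes weight among the coalitions that contain $j$. A forged audit therefore never changes the weight of $\mathcal H$. Audits occupy separate time slots, so each prediction is fixed before the sample that tests it is exposed.

**Algorithm 1: SEAL (on each agent $i$).**

*Input:* number of rounds $T$ and batch size $\beta$. Set

$$\nu^2=\sigma^2+\varsigma^2,\qquad \eta=\frac1{1100\nu^2},\qquad \Gamma=\lceil m/T\rceil,\qquad p_{\rm a}=\frac{m}{20T\Gamma}.$$

Start from $x_i^{[0]}=0$ and the uniform distribution $W$ on coalitions. In each round $t=1,\dots,T$:

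1. Send $x_i^{[t-1]}$ to all agents. Draw $\beta$ training samples, and return to each agent the batch gradient at that agent's model. Call the received cross-gradients $g_1,\dots,g_N$, using $0$ for a missing one.
2. Let $\mathbb B$ be the ball of radius $4\nu$ around a geometric median of $g_1,\dots,g_N$. For each coalition $\mathcal S$, let $\bar g_{\mathcal S}$ be the projection of $\frac1H\sum_{j\in\mathcal S}g_j$ onto $\mathbb B$.
3. Perform $\Gamma$ *sweeps*, each with time slots $j=1,\dots,N$. In slot $j$:
   - Compute $\hat y_j=\sum_{\mathcal S\ni j}W(\mathcal S)\bar g_{\mathcal S}\big/\sum_{\mathcal S\ni j}W(\mathcal S)$.
   - If $j=i$, toss a coin with heads probability $p_{\rm a}$. On heads, take the next unused $\xi\in\mathcal Q_i$, if any, and send $\nabla F(x_k^{[t-1]};\xi)$ to every agent $k$, including $i$.
   - If a vector $y$ arrives from $j$, put $v_{\mathcal S}=\frac\eta2\big(\|y-\hat y_j\|^2-\|y-\bar g_{\mathcal S}\|^2\big)$. Multiply $W(\mathcal S)$ by $1+v_{\mathcal S}+v_{\mathcal S}^2$ for every $\mathcal S\ni j$. Then rescale these weights to restore their previous total.

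   The result of a sweep is a geometric median of $\hat y_1,\dots,\hat y_N$.
4. Let $\hat g$ be the average of the $\Gamma$ results, and set $x_i^{[t]}=x_i^{[t-1]}-\hat g/L$.

*Output:* a uniformly random one of $x_i^{[0]},\dots,x_i^{[T-1]}$.

Like exact Shapley weighting, SEAL enumerates coalitions. It never averages models, so there is no model aggregation step to poison.

## V. Minimax Analysis

### A. Main Results

**Assumption 1.** $\mathcal F$ is $L$-smooth and $\mathcal F(0)-\inf\mathcal F\le\Delta$.

**Assumption 2.** For every $x$,

$$\frac1H\sum_{i\in\mathcal H}\mathbb E_{\xi\sim\mathcal D_i}\|\nabla F(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1H\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla\mathcal F(x)\|^2\le\varsigma^2 .$$

**Theorem 1.** Let $0<\varsigma\le\sigma$, and read division by zero as $+\infty$.

(i) Some algorithm has error at most

$$C\min\Big\{L\Delta,\ \delta\varsigma^2,\ \sigma\sqrt{L\Delta/M},\ \delta\ln(e/\delta)\,\sigma^2/m\Big\}.$$

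(ii) Let $\kappa=\ln(e+L\Delta/\varepsilon^2)$. No algorithm has error at most $\varepsilon^2$ if

$$\kappa^4\varepsilon^2\le c\min\Big\{L\Delta,\ \delta\varsigma^2,\ \sigma\sqrt{L\Delta/M},\ \delta\sigma^2/m\Big\}.\tag{1}$$

This remains true if the malicious agents only replace their data and then follow the protocol.

The last term of part (i) comes from the following guarantee, which does not need $\varsigma\le\sigma$.

**Theorem 2.** For all $T,\beta,m\ge1$, SEAL has error at most

$$\frac{2L\Delta}{T}+C\,\frac{\sigma^2}{N\beta}+C\,\frac{\delta\ln(e/\delta)\,(\sigma^2+\varsigma^2)}{m}.$$

Without attackers, $\bar n$ training samples per agent give error $O(\sigma\sqrt{L\Delta/(N\bar n)})$ for large $\bar n$ [22]. This is the linear speedup sought in [1]. Substituting it for $\varepsilon^2$, with $T=\lfloor L\Delta/\varepsilon^2\rfloor$ and $\beta=\lfloor\sigma^2/(N\varepsilon^2)\rfloor$ in Theorem 2, gives the price of keeping it under attack.

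**Corollary 1.** Fix $L,\Delta,\delta$ and $0<\varsigma\le\sigma$, and let $\bar n$ be sufficiently large.

- With only a shared set, error $O(1/\sqrt{N\bar n})$ requires $M=\Omega\big(N\bar n/\ln^8(N\bar n)\big)$. This is nearly the size of all training data combined.
- With private sets, $m=O(\sqrt{N\bar n})$ suffices.

The constants here depend on the fixed parameters.

In [1], smoothness and the two bounds of Assumption 2 are imposed on each agent separately. Our hard instance meets those stronger conditions with parameters $2L/\delta$, $2\sigma^2/\delta$ and $2\varsigma^2/\delta$. For constant $\delta$, Theorem 1 therefore holds under them as well.

### B. Proof of the Upper Bounds

We use two standard facts.

**Fact 1.** A geometric median $z$ of $y_1,\dots,y_N$ lies in their convex hull. For any point $y$ and any index set $\mathcal G$ with $|\mathcal G|>N/2$,

$$\|z-y\|\le\frac{2}{2|\mathcal G|-N}\sum_{j\in\mathcal G}\|y_j-y\|.$$

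This follows from $\sum_j\|y_j-z\|\le\sum_j\|y_j-y\|$ and the triangle inequality.

**Fact 2.** By smoothness, a step $x\leftarrow x-\hat g/L$ lowers $\mathcal F$ by at least $(\|\nabla\mathcal F(x)\|^2-\|\hat g-\nabla\mathcal F(x)\|^2)/(2L)$. So a random one of $T$ iterates has error at most $2L\Delta/T$ plus the average of $\mathbb E\|\hat g-\nabla\mathcal F(x)\|^2$.

Fix an honest agent. In a given round, let $g^*$ be the gradient of $\mathcal F$ at its model, and let $\varrho=\|\bar g_{\mathcal H}-g^*\|$.

**Lemma 1.** Suppose an honest agent $j$ audits. Conditionally on everything before its sample is read, the expected increase of $\ln W(\mathcal H)$ is at least $\frac\eta4\|\hat y_j-g^*\|^2-\eta\varrho^2$.

*Proof of Theorem 2.* Let $Y=\frac1H\sum_{j\in\mathcal H}\|g_j-g^*\|$. Given the model, its summands are independent, $\mathbb EY\le\nu$, and $\operatorname{Var}Y\le\sigma^2/(H\beta)$. Fact 1 places the center of $\mathbb B$ within $4Y$ of $g^*$, so $\operatorname{dist}(g^*,\mathbb B)\le4(Y-\nu)_+$. Since projection is nonexpansive,

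$$\mathbb E\varrho^2\le2\,\mathbb E\Big\|\frac1H\sum_{j\in\mathcal H}g_j-g^*\Big\|^2+32\,\mathbb E(Y-\nu)_+^2\le\frac{34\sigma^2}{H\beta}.\tag{2}$$

In a sweep, let $\mathcal G$ be the set of honest agents that have an unused sample when their slot begins. The weight $W(\mathcal H)$ starts at $1/\binom NB$, never exceeds $1$, and changes only at honest audits. Sum Lemma 1 over all slots and use $p_{\rm a}T\Gamma=m/20$. This gives

$$\frac1{T\Gamma}\sum_{\text{sweeps}}\mathbb E\Big[\frac1H\sum_{j\in\mathcal G}\|\hat y_j-g^*\|^2\Big]\le\frac{136\sigma^2}{H\beta}+\frac{80\ln\binom NB}{\eta Hm}.\tag{3}$$

The number of heads tossed by honest agents is binomial with mean $Hm/20$. By Chebyshev's inequality it is below $Hm/10$, except with probability $20/(Hm)$.

If it is below $Hm/10$, then $|\mathcal G|\ge0.9H\ge0.6N$ in every sweep. Fact 1 then bounds the squared error of the sweep's result by $\frac{100}N\sum_{j\in\mathcal G}\|\hat y_j-g^*\|^2$. Otherwise the result still lies in $\mathbb B$, so its squared error is at most $128\nu^2+2\varrho^2$.

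Combine these bounds with (2), (3) and $1\le\ln\binom NB\le B\ln(e/\delta)$. Convexity of the squared norm and Fact 2 finish the proof. ∎

*Proof of Theorem 1(i).* Theorem 2 with large $T$ and $\beta$ gives the fourth term. The other three are known, and we include the short arguments.

The output $0$ has error at most $2L\Delta$.

For the second term, use the mean cross-gradient of the coalition $\mathcal S$ with the smallest empirical variance $V_{\mathcal S}$. The set $\mathcal S\cap\mathcal H$ has at least $H/2$ members and omits at most $B$ from each coalition. By Cauchy–Schwarz, its mean is within $2\sqrt{BV_{\mathcal H}/H}$ of both coalition means. Since $\mathbb EV_{\mathcal H}\le\varsigma^2+\sigma^2/\beta$, Fact 2 with large $T$ and $\beta$ gives error $O(\delta\varsigma^2)$.

Finally, suppose $\varepsilon^2=\sigma\sqrt{L\Delta/M}$ is the smallest term. Take $\lfloor L\Delta/\varepsilon^2\rfloor$ steps on disjoint batches of $\lfloor\sigma^2/\varepsilon^2\rfloor$ samples from $\mathcal Q_0$. One sample has gradient variance at most $2\sigma^2$, so Fact 2 gives error at most $8\varepsilon^2$. ∎

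### C. Proof of the Lower Bound

From the true distribution and the shared set, the adversary builds a *twin* distribution. The two play symmetric roles given the shared set, but they have no common approximate stationary point. We first construct a combinatorial problem with this property, then encode it in a smooth objective, and finally assign the data to agents.

#### 1) Certificates and twins

Fix a sufficiently large integer $D$ and put

$$K=2^{D+1}-1,\quad \lambda=\frac1{4(K+1)},\quad s=K^{-7},\quad \ell=30D+32,\quad r=2^\ell,\quad n=\Big\lfloor\frac K{\ell+2}\Big\rfloor-1 .$$

Group the *levels* $1,\dots,K$ into consecutive *stages*. A stage has one ask level, then $\ell$ merge levels, then one check level. The last stage may be cut short.

Level $k$ has a finite set $\Omega_k$ of *certificates*. Certificates at ask levels are called *questions*. A vector $X$ assigns a real *reading* $X_q$ to each question $q$. It gives each certificate $\omega$ a *defect* $e(\omega;X)$, defined recursively from $\Omega_0=\{\emptyset\}$ and $e(\emptyset;X)=0$.

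- **Ask.** $\Omega_k=\Omega_{k-1}\times[J_k]$, with $J_k$ chosen below. The question $q=(\omega,j)$ has *context* $\omega$ and *address* $j$. Its defect is
$$e(q;X)=\max\{e(\omega;X),\ |X_q-1|-\tfrac12\}.$$
- **Merge.** $\Omega_k=\Omega_{k-1}^2$. The address of a pair is the concatenation of its two addresses. Its defect is the larger of their defects.
- **Check.** After $\ell$ merges, a certificate $\omega$ lists $r$ questions of the current stage. Write $\bar X_\omega$ for their mean reading. Then $\Omega_k$ consists of the pairs $(\omega,b)$ in which the address of $\omega$ has $r$ distinct entries and $b\in\frac\lambda{\sqrt r}\mathbb Z\cap[0,2]$. We set $J_k=2k+2$ and
$$e((\omega,b);X)=\max\{e(\omega;X),\ \sqrt r\,|b-\bar X_\omega|\}.$$

Call a vector $p$ of readings *regular* if, at every ask level, every context has at least $J_k/5$ questions with $|p_q-1|\le\frac12$. A standard normal variable lies in $[\frac12,\frac32]$ with probability above $0.24$. At successive ask levels we can therefore choose $J_k\ge10r^2400^r$ so large that $p\sim\mathcal N(0,I)$ is regular with probability at least $0.99$.

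We say that $X$ *accepts* $\omega$ if $e(\omega;X)<\frac14$. The *weight* of $\omega\in\Omega_k$ is

$$w(\omega;X)=\min\big\{1,\ (k+1-e(\omega;X)/\lambda)_+\big\}.$$

It equals $1$ when the defect is at most $k\lambda$. It is positive exactly when the defect is below $(k+1)\lambda$, which implies acceptance.

The *view* of $X$ shows $X_q$ if $X$ accepts the context of $q$, and hides it otherwise. By induction on the level, the view determines $\min\{e(\omega;X),\frac14\}$ for every $\omega$. It therefore determines all weights.

Now draw $p\sim\mathcal N(0,I)$, and then independent samples $X^1,\dots,X^{n'}\sim\mathcal N(p,s^2I)$. Let $V_q$ be the set of samples whose view shows $q$. Define the **twin** $p'$ by

$$\mu_q=\frac{\sum_{i\in V_q}X_q^i}{|V_q|+s^2},\qquad p'_q=2\mu_q-p_q.\tag{4}$$

**Lemma 2.** (a) Given the $n'$ views, $(p,p')$ and $(p',p)$ have the same law. (b) If $n'\le n$, no certificate in $\Omega_K$ is accepted by both $p$ and $p'$.

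The reason for (b) is that $\mu_q$ lies slightly below the sample mean. A check level is precise enough to detect this gap. Each stage accepted by both twins thus loses the acceptance of at least one sample.

#### 2) A smooth objective

Identify the levels with the nodes of a complete binary tree of height $D$, listed in post-order. Give node $k$ the scale $A_k=2^{\text{height}(k)}$, with leaves at height $0$. Note that $A_k\le2A_{k-1}$ for $k\ge2$.

The variable is $x=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^{\Omega_k}$. Fix a smooth nondecreasing $\chi:[0,\infty)\to[0,2]$ with $\chi(t)=t$ for $t\le\frac32$ and $\chi(t)=2$ for $t\ge3$. Let $\zeta(u)=\chi(\|u\|)u/\|u\|$. Put $z_k=\zeta(x_k/A_k)$ and $z_0=1$.

Define the *lift* $y_k\in\mathbb R^{\Omega_k}$ of $z_{k-1}$ by

$$y_k(\omega,\cdot)=z_{k-1}(\omega)/\sqrt{J_k}\quad\text{(ask, check)},\qquad y_k(\omega,\omega')=z_{k-1}(\omega)z_{k-1}(\omega')\quad\text{(merge)}.$$

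With $S_0=1$, set

$$S_k=\sum_{\omega\in\Omega_k}w(\omega;X)z_k(\omega)^2,\qquad P_k=\sum_{\omega\in\Omega_k}w(\omega;X)z_k(\omega)y_k(\omega),$$

$$E_k=A_k\big(10-S_k-S_{k-1}-P_k/4\big).$$

We can write $P_k=\langle z_k,\mathbf M_kz_{k-1}\rangle$, or $P_k=\langle z_k,\mathbf M_k(z_{k-1}\otimes z_{k-1})\rangle$ at a merge. The columns of $\mathbf M_k$ have disjoint supports and norm at most $1$. At a check level this holds because at most $2k+2$ values of $b$ have positive weight. Hence $\|\mathbf M_k\|\le1$ and $0\le E_k\le12A_k$.

The plain sum of the $E_k$ could have gradient norm of order $\sqrt K$, which is too large for Assumption 2. We combine them along the tree instead. Fix a smooth nondecreasing $\Theta$ that equals $0$ up to $\frac12$ and equals $\frac\pi2$ from $\frac34$ on. Put $\theta_k=\Theta(S_k)$ and

$$\operatorname{Mix}(\theta;a,b,h)=a\cos\theta+b\sin\theta+h(1-\sin\theta).$$

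Let $h_k$ be $12$ times the sum of the scales in the subtree of $k$. For a leaf, set $U_k=E_k$. For a node with left child $k_1$ and right child $k_2$, set

$$U_k=\operatorname{Mix}\big(\theta_{k_2};\ \operatorname{Mix}(\theta_{k_1};U_{k_1},U_{k_2},h_{k_2}),\ E_k,\ 12A_k\big).\tag{5}$$

By induction, $0\le U_k\le h_k$. Write $U(x;X)=U_K$. It depends on $X$ only through its view.

**Lemma 3.** For every $X$, the function $U(\cdot;X)$ takes values in $[0,O(KD)]$ and is $O(1)$-smooth. Its gradient norm is at most $G:=CD^2$.

At a level $k$ that comes $i\in\{0,\dots,\ell\}$ merges after an ask level $k_0$, define the cap

$$\tau_k=\tfrac1{20}\,(400/J_{k_0})^{2^i}.$$

Thus $\tau_{k_0}=20/J_{k_0}$, and $\tau_k=20\tau_{k-1}^2$ at merges. The *mass* of a vector on a set is the sum of its squared entries there.

Let $\mathcal K$ be the set of $x$ such that each $x_k/A_k$ is nonnegative, has norm at most $1$, and, at ask and merge levels, has mass at most $\tau_k$ on every address. This set is closed and convex, and it contains $0$.

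**Lemma 4.** Let $p$ be regular, and let $x\in\mathcal K$ satisfy $S_K<\frac34$ for the weights of $p$. Then the tangent cone of $\mathcal K$ at $x$ contains a vector $u$ with $\|u\|\le1$ and $\langle\nabla U(x;p),u\rangle\le-\frac1{80}$.

**Lemma 5.** Let $\bar U_p(x)=\mathbb E_{X\sim\mathcal N(p,s^2I)}U(x;X)$. For every $p$ and every $x\in\mathcal K$,

$$\|\nabla\bar U_p(x)-\nabla U(x;p)\|\le\tfrac1{320}.$$

Put $R(x)=\frac\Lambda2\operatorname{dist}(x,\mathcal K)^2$, where $\Lambda$ is a large constant multiple of $G$. Let $\Phi_p=R+\bar U_p$. Both $R$ and $\Phi_p$ are $L_0$-smooth for some $L_0=O(D^2)$.

Suppose that $p$ is regular and $\|\nabla\Phi_p(x)\|<\frac1{160}$. Let $\bar x$ be the projection of $x$ onto $\mathcal K$. Since $\nabla R(x)=\Lambda(x-\bar x)$, we have $\|x-\bar x\|\le(G+1)/\Lambda$. Lemma 3 and the choice of $\Lambda$ give $\|\nabla\bar U_p(x)-\nabla\bar U_p(\bar x)\|\le\frac1{320}$.

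If $S_K<\frac34$ at $\bar x$, take $u$ from Lemma 4. The vector $x-\bar x$ is normal to $\mathcal K$ at $\bar x$, so Lemma 5 gives

$$\langle\nabla\Phi_p(x),u\rangle\le-\tfrac1{80}+\tfrac2{320}=-\tfrac1{160}.$$

This is a contradiction. Hence $\bar x_K/A_K$ has mass at least $\frac34$ on certificates accepted by $p$. Its total mass is at most $1$, so by Lemma 2(b) it cannot also have mass $\frac34$ on certificates accepted by $p'$. Therefore, if $p$ and $p'$ are regular and $n'\le n$,

$$\max\{\|\nabla\Phi_p(x)\|,\ \|\nabla\Phi_{p'}(x)\|\}\ge\tfrac1{160}\qquad\text{for every }x.\tag{6}$$

#### 3) Proof of Theorem 1(ii)

*Scaling.* Set

$$\alpha=320\varepsilon,\qquad \gamma=\alpha L_0/L,\qquad \rho=\alpha^2G^2/\sigma^2,\qquad \delta'=\lceil B/2\rceil/H\ge\delta/2 .$$

Let $D$ be the largest integer with $C'2^DD^3\le L\Delta/\varepsilon^2$, for a large constant $C'$. If $c$ in (1) is small enough, then $D$ is as large as the lemmas require. Moreover $D=O(\kappa)$ and $n=\Omega(L\Delta/(\kappa^4\varepsilon^2))$. Condition (1) then gives

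$$\alpha^2G^2\le\delta'\varsigma^2,\qquad \rho\le\delta',\qquad M\rho\le n/100,\qquad m\rho\le\delta/200.\tag{7}$$

A data point is either a view or a null symbol $\perp$. The loss is

$$F(x;\perp)=\alpha\gamma R(x/\gamma),\qquad F(x;\text{view of }X)=\alpha\gamma\big[R(x/\gamma)+\rho^{-1}U(x/\gamma;X)\big].$$

Let $\mathcal D(p,t)$ produce the view of a fresh $X\sim\mathcal N(p,s^2I)$ with probability $t$, and $\perp$ otherwise. Give $\lceil B/2\rceil$ honest agents the training distribution $\mathcal D(p,\rho/\delta')$, and give the other honest agents only null training data. Then $\mathcal D=\mathcal D(p,\rho)$ and $\mathcal F(x)=\alpha\gamma\Phi_p(x/\gamma)$.

This objective is $L$-smooth, and its initial gap is $O(\varepsilon^2KD^3/L)\le\Delta$. The two averages in Assumption 2 are at most $\alpha^2G^2/\rho=\sigma^2$ and $\alpha^2G^2/\delta'\le\varsigma^2$. Both assumptions thus hold for every $p$. The corresponding bounds for a single agent are larger by a factor of at most $1/\delta'$, as claimed in Sec. V-A.

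*The attack.* Fix two disjoint groups of $\lceil B/2\rceil$ agents, neither containing agent $1$. Let $\mathcal C$ consist of the remaining agents other than $1$. Since $N\ge3B$, we have $|\mathcal C|\ge\lfloor B/2\rfloor$.

Draw $p\sim\mathcal N(0,I)$. A fair coin selects one group to be honest and to hold $\mathcal D(p,\rho/\delta')$. The other group is malicious, and so is a uniformly random set of $\lfloor B/2\rfloor$ members of $\mathcal C$.

The adversary computes the twin $p'$ from $p$ and the views in $\mathcal Q_0$. It then assigns data as follows.

- The malicious group receives the training distribution $\mathcal D(p',\rho/\delta')$ and private sets drawn from $\mathcal D(p',\rho)$.
- The adversary simulates as many private sets from $\mathcal D(p',\rho)$ as $\mathcal C$ has honest members. If at most $\lfloor B/2\rfloor$ of these sets contain a view, it hands those sets to distinct, uniformly random malicious members of $\mathcal C$.
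- All other data of malicious agents are null.

All agents then follow the protocol.

*Symmetry.* Let $\mathcal E$ be the event that all of the following hold:

- $p$ and $p'$ are regular;
- $\mathcal Q_0$ contains at most $n$ views;
- $\mathcal Q_1$ contains no view;
- at most $\lfloor B/2\rfloor$ honest private sets in $\mathcal C$, and at most $\lfloor B/2\rfloor$ simulated sets, contain a view.

By Lemma 2(a), $p'$ has the same law as $p$. Together with (7) and Markov's inequality, this gives $\Pr(\mathcal E)\ge0.94$.

Given $\mathcal Q_0$, the pair $(p,p')$ is exchangeable. The private sets of the honest group and of the honest part of $\mathcal C$ are generated from $p$ exactly as their malicious and simulated counterparts are generated from $p'$. On $\mathcal E$, the two families of non-null sets occupy a uniformly random pair of disjoint subsets of $\mathcal C$ of the appropriate sizes. Finally, $\mathcal E$ is unchanged when the two roles are swapped.

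Conditionally on $\mathcal E$, the coin is therefore independent of the inputs on which the agents run the protocol, including the parameter used by each group. The output $\hat x_1$ depends only on these inputs and on fresh randomness.

By (6), at least one group's parameter gives $\hat x_1$ a gradient of norm at least $\alpha/160=2\varepsilon$. With conditional probability at least $\frac12$, the honest group is such a group. Thus

$$\mathbb E\|\nabla\mathcal F(\hat x_1)\|^2\ge0.47\cdot4\varepsilon^2>\varepsilon^2 .$$

The same inequality holds for some fixed choice of $p$ and $\mathcal H$. ∎

## VI. Conclusion and Future Work

We have determined the minimax value of validation data under heterogeneity and poisoning, up to logarithmic factors. With a shared set, no defense does substantially better in the worst case than ignoring the set or training on it alone. With private sets, each used one sample at a time, the floor falls as $\delta\sigma^2/m$ and linear speedup in training samples survives.

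Several limitations remain. The hard instance has finite but doubly exponential dimension, so the lower bound does not exclude guarantees that depend on the dimension or on further structure of the loss. The bounds match only for $\varsigma=O(\sigma)$. SEAL uses the complete graph and keeps $\binom NB$ weights, and its honest agents may reach different stationary points. Natural next steps are a polynomial-time version for sparse graphs and a twin construction in polynomial dimension.

## Appendix A: Proof of Lemma 1

The audit $y$ has conditional mean $g^*$ and variance at most $\nu^2$. Put $d_{\mathcal S}=\bar g_{\mathcal S}-\hat y_j$. Then

$$v_{\mathcal S}=\eta\big\langle d_{\mathcal S},\ y-\tfrac12(\bar g_{\mathcal S}+\hat y_j)\big\rangle .$$

All proposals and predictions lie in $\mathbb B$, which has diameter $8\nu$. Therefore

$$\mathbb Ev_{\mathcal S}^2\le\eta^2\|d_{\mathcal S}\|^2(129\nu^2+2\varrho^2)\le\tfrac\eta8\big(\|d_{\mathcal S}\|^2+\varrho^2\big).\tag{8}$$

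Let $\operatorname{av}$ denote the $W$-weighted average over coalitions containing $j$. The rescaling divides by $Z=1+\operatorname{av}(v_{\mathcal S}+v_{\mathcal S}^2)$. Since $\operatorname{av}d_{\mathcal S}=0$, we have $\operatorname{av}v_{\mathcal S}=-\frac\eta2\operatorname{av}\|d_{\mathcal S}\|^2$. By (8),

$$\mathbb E\ln Z\le\mathbb E(Z-1)\le\eta\varrho^2/8 .$$

For every real $v$, $(1+v+v^2)(1-v+v^2)\ge1$, and hence $\ln(1+v+v^2)\ge v-v^2$. Also,

$$\mathbb Ev_{\mathcal H}=\tfrac\eta2\big(\|\hat y_j-g^*\|^2-\varrho^2\big),\qquad \|d_{\mathcal H}\|^2\le2\|\hat y_j-g^*\|^2+2\varrho^2 .$$

With (8), these give $\mathbb E\ln(1+v_{\mathcal H}+v_{\mathcal H}^2)\ge\frac\eta4\|\hat y_j-g^*\|^2-\frac78\eta\varrho^2$. Subtracting $\mathbb E\ln Z$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

(a) The set $V_q$ is determined by the readings shown in earlier stages. As a function of $p$, the joint density of $p$ and the views is therefore proportional to

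$$\prod_q\exp\Big(-\frac{p_q^2}2-\sum_{i\in V_q}\frac{(X_q^i-p_q)^2}{2s^2}\Big).$$

Given the views, $p$ is Gaussian with mean $\mu$. Reflection about $\mu$ is an involution that preserves this law.

(b) Call a certificate *common* if both $p$ and $p'$ accept it. We show, for $j=0,\dots,n+1$, that a common certificate at level $j(\ell+2)$ is accepted by at most $n-j$ samples. For $j=0$ this is the assumption $n'\le n$.

Let $j\ge1$. Suppose a common certificate $(\omega,b)$ at level $j(\ell+2)$ is accepted by a set $V$ of at least $n-j+1$ samples. Let $q$ be any of the $r$ current-stage questions in $\omega$. Its context is common and is accepted by every sample in $V$. By induction $|V_q|\le n-j+1$, so $V_q=V$. Averaging (4) over these questions gives

$$(|V|+s^2)\,\bar\mu_\omega=\sum_{i\in V}\bar X^i_\omega .$$

Acceptance of the questions gives $p_q,p'_q>\frac14$, so $\bar\mu_\omega>\frac14$. Acceptance of the check puts $\bar p_\omega$, $\bar p'_\omega$ and each $\bar X^i_\omega$ with $i\in V$ within $1/(4\sqrt r)$ of $b$. Since $\bar\mu_\omega$ is the midpoint of $\bar p_\omega$ and $\bar p'_\omega$, we get $\bar X^i_\omega\le\bar\mu_\omega+1/(2\sqrt r)$. Thus

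$$\frac{s^2}4<s^2\bar\mu_\omega\le\frac{|V|}{2\sqrt r}\le\frac K{2\sqrt r}.$$

This says $r<4K^{30}$, whereas $r=4(K+1)^{30}$. The contradiction completes the induction.

For $j=n+1$ the bound is negative, so that level has no common certificate. A common certificate at level $K\ge(n+1)(\ell+2)$ would contain one. ∎

## Appendix C: Proof of Lemma 3

A node $k$ of height $i$ has $h_k=12(i+1)2^i$. This gives the range of $U$.

Let primes denote derivatives along a direction $u=(u_1,\dots,u_K)$, and set $u_0=0$. Put $t_k^2=\|u_k\|^2+\|u_{k-1}\|^2$. Let $N_k^2$ be the sum of $t_j^2$ over the subtree of $k$.

The map $\zeta$ and its first two derivatives are bounded. Since also $\|\mathbf M_k\|\le1$ and $A_k\le2A_{k-1}$, we have $|E_k'|\le Ct_k$ and $|E_k''|\le Ct_k^2$. If $k$ has height $i\ge1$, each child $j$ satisfies

$$|\theta_j'|\le C2^{-i}N_k,\qquad |\theta_j''|\le C4^{-i}N_k^2 .$$

In (5), the coefficients of $U_{k_1}$, $U_{k_2}$ and $E_k$ are

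$$\cos\theta_{k_2}\cos\theta_{k_1},\qquad \cos\theta_{k_2}\sin\theta_{k_1},\qquad \sin\theta_{k_2}.\tag{9}$$

Their squares sum to $1$. Suppose $|U_j'|\le G_{i-1}N_j$ for both children. By Cauchy–Schwarz,

$$|U_k'|\le G_{i-1}N_k+Ct_k+Ch_k2^{-i}N_k\le\big(G_{i-1}+C(i+1)\big)N_k .$$

We may therefore take $G_i=O((i+1)^2)$. Since $N_K^2\le2\|u\|^2$, this proves the gradient bound.

Differentiating (5) twice gives

$$|U_k''|\le|U_{k_1}''|+|U_{k_2}''|+Ct_k^2+C(i+1)^22^{-i}N_k^2 .$$

Subtrees of equal height are disjoint, so their $N_k^2$ sum to at most $2\|u\|^2$. Unrolling the recursion yields

$$|U_K''|\le C\|u\|^2\Big(1+\sum_{i\ge1}(i+1)^22^{-i}\Big)=O(\|u\|^2).\qquad∎$$

## Appendix D: Proof of Lemma 4

All weights here are those of $p$. Near $\mathcal K$ we have $z_k=x_k/A_k$.

*Step 1: active levels.* Regard $U$ as a function of independent variables $E_k$ and $\theta_k$. Put $\pi_k=\partial U/\partial E_k\ge0$. By (9) and induction, $\sum_k\pi_k^2=1$. For $a\ge0$ and $b\le h$,

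$$\partial_\theta\operatorname{Mix}(\theta;a,b,h)=-a\sin\theta-(h-b)\cos\theta\le0 .$$

Hence $\partial U/\partial\theta_k\le0$ for every $k$. We claim that

$$\pi_k>0\quad\Longrightarrow\quad S_{k-1}>\tfrac12\ \text{ and }\ S_k<\tfrac34.\tag{10}$$

For $k<K$, the product $\pi_k$ contains the factor $\cos\theta_k$, which gives the second inequality. For $k=K$ that inequality is assumed.

For $k>1$, the product also contains $\sin\theta_{k-1}$. Indeed, if $k$ is internal, then $k-1$ is its right child. If $k$ is a leaf, it is the first node of a right subtree whose left sibling is rooted at $k-1$. This gives the first inequality, and for $k=1$ we have $S_0=1$.

*Step 2: a direction at each active level.* Let $\pi_k>0$. By (10), $z_{k-1}$ has mass above $\frac12$ on certificates of defect below $k\lambda$. It follows that $y_k$ has mass at least $\frac1{10}$ on certificates of weight $1$:

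- At an ask level, regularity gives mass at least $\frac12\cdot\frac15$.
- At a merge level, the mass is at least $\frac14$.
- At a check level, let $J$ be the number of addresses at the stage's ask level. Addresses with a repeated entry carry mass at most $r^2J^{r-1}(400/J)^r\le\frac1{10}$ in $z_{k-1}$. Every other $\omega$ of defect below $k\lambda$ has $\bar p_\omega\in(\frac14,\frac74)$, so at least $2k$ values of $b$ give weight $1$. The mass is at least $\frac25\cdot\frac{2k}{2k+2}\ge\frac15$.

Call an address *tight* if $z_k$ has mass exactly $\tau_k$ on it. There are at most $1/\tau_k$ tight addresses. By the definition of the caps, $y_k$ has mass at most $\tau_k/20$ on each address. Check levels have no caps and no tight addresses.

Let $d_k$ be $y_k$ restricted to certificates of weight $1$ outside the tight addresses. Then $d_k\ge0$ and $\frac1{20}\le\|d_k\|^2\le1$. Put

$$a_k=\langle z_k,d_k\rangle\ge0,\qquad u_k=\pi_k(d_k-a_kz_k),$$

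and set $u_k=0$ when $\pi_k=0$. Since $\|d_k-a_kz_k\|\le\|d_k\|\le1$, we have $\|u\|\le1$.

For small $t>0$, the vector $z_k+t(d_k-a_kz_k)$ is nonnegative and respects all caps. Its squared norm is

$$\|z_k\|^2+2ta_k(1-\|z_k\|^2)+O(t^2)\le1+O(t^2).$$

Rescaling by $1-O(t^2)$ makes it feasible. So $u$ lies in the tangent cone.

*Step 3: descent.* Let $\partial$ denote the derivative as $z_k$ alone moves along $d_k-a_kz_k$. On $\mathcal K$ we have $0\le P_j\le1$ for all $j$. Also, $P_{k+1}$ is homogeneous of degree one or two in $z_k$, with nonnegative coefficients. Therefore

$$\partial S_k=2a_k(1-S_k)\ge\frac{a_k}2,\qquad \partial P_k=\|d_k\|^2-a_kP_k\ge\frac1{20}-a_k,\qquad \partial P_{k+1}\ge-2a_k .$$

It follows that $\partial\theta_k\ge0$, $\partial E_{k+1}\le0$ and $\partial E_k\le-A_k/80$. Terms with index $K+1$ are absent, and no other $E_j$ or $\theta_j$ depends on $z_k$.

Moving $x_k$ along $u_k$ moves $z_k$ along $u_k/A_k$. By Step 1,

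$$\langle\nabla U(x;p),u\rangle\le-\sum_k\frac{\pi_k^2}{80}=-\frac1{80}.\qquad∎$$

## Appendix E: Proof of Lemma 5

Fix $\omega$. Its defect is the maximum of $0$ and at most $2^K$ terms. Each term is a $1$-Lipschitz function of one linear form in $X$. That form is either a single reading or $r^{-1/2}$ times a sum of $r$ distinct readings, so on $X-p$ it has law $\mathcal N(0,s^2)$.

Let $Y_\omega$ be the largest absolute value of these forms at $X-p$. The Gaussian maximal inequality gives $\mathbb EY_\omega^2=O(s^2K)$. Moreover,

$$|w(\omega;X)-w(\omega;p)|\le Y_\omega/\lambda .$$

Replacing $p$ by $X$ thus changes each weight by $O(s^2K^3)$ in mean square. The same bound holds for the norm of the change in each column of $\mathbf M_k$. At ask and merge levels this is immediate. At a check level, $Y_{(\omega,b)}$ does not depend on $b$, and at most $2J_k$ values of $b$ have positive weight under $X$ or $p$.

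The columns of $\mathbf M_k$ are supported on fixed disjoint sets. So for fixed vectors $a,b$ of norm at most $1$, the changes in $\mathbf M_ka$ and $\mathbf M_k^{\mathsf T}b$ are also $O(s^2K^3)$ in mean square. At a fixed $x\in\mathcal K$, each of $S_k$, $P_k$, $\nabla S_k$ and $\nabla P_k$ therefore changes by $O(sK^{3/2})$ in expected norm. The gradients $\nabla S_k$ and $\nabla P_k$ themselves have norm $O(1)$.

Unrolling (5) writes $U$ as a sum of $O(K)$ terms. Each term is a product of sines and cosines of distinct angles, multiplied by some $E_k$ or by a constant of size $O(K^2)$. Hence $U$ is a fixed function of the $2K$ quantities $S_k,P_k$, and its first and second partial derivatives in them are $O(K^3)$. The chain rule gives

$$\mathbb E\|\nabla U(x;X)-\nabla U(x;p)\|=O(K^5\cdot sK^{3/2})=O(K^{-1/2}).$$

This is at most $\frac1{320}$ for large $D$. Lemma 3 allows differentiation under the expectation, and Jensen's inequality completes the proof. ∎
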